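\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cond}{Condition}[section]
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\saw}{\operatorname{saw}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Calibrated Bayesian and Variational Inference for\\ Sparse Deep Learning with Sharp Risk Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse Bayesian deep networks converge at nearly minimax rates, but a rate does not tell whether their credible intervals are correct. We study the spike-and-slab prior of Bai, Song and Cheng when the regression function is drawn from a stationary Gaussian process, such as a Mat\'ern process, whose smoothness, covariance and relevant inputs are unknown. The benchmark is the posterior of an oracle who knows all three. We prove that the network posterior mean attains the oracle's Bayes risk up to a factor $1+O(\sqrt\delta)$, where $\delta$ is the free constant in the prior. As $\delta\to0$, with a likelihood power tending to one, we prove a Bernstein--von Mises theorem for the function values: their posterior laws merge with the oracle's, and uninflated $95\%$ intervals cover $95\%$ of the regression surface. Both conclusions also hold for an ensemble of mean-field variational fits to slightly perturbed responses. In contrast, a variational fit restricted to one sampled architecture has at least twice the oracle risk and vanishing coverage.
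\end{abstract}

\section{Introduction}

A sparse Bayesian neural network is meant to provide a small model, an accurate prediction and a reliable error bar. \citet{bai2020} proposed a spike-and-slab prior and a mean-field variational procedure for this purpose, and proved a contraction rate. In their simulations, $95\%$ credible intervals had average coverage slightly above the nominal level. Their theory does not address this observation.

The difficulty is that a contraction rate bounds the posterior spread and the estimation error from above, while calibration requires the two to be equal, including the constant. Such an equality seems to call for a description of the posterior, which is a mixture over a vast number of unidentifiable architectures.

We show that no such description is needed. A deep network can store a nearly optimal lossy code for the data, at a Kullback--Leibler (KL) cost almost equal to the code length. The optimal evidence lower bound (ELBO) therefore nearly equals the log evidence of an oracle who knows how the regression function was generated. Near equality in this one inequality determines the risk and the pointwise marginals.

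\paragraph{Related work.}
Contraction rates for exact and variational network posteriors are given by \citet{polson2018}, \citet{cherief2020}, \citet{bai2020}, \citet{ohnlin2024} and \citet{castillo2025}. Bernstein--von Mises theorems for smooth functionals appear in \citet{wang2020} and \citet{liu2019}. \citet{sun2021} obtain asymptotic normality under assumptions on an underlying true network, and \citet{franssen2022} obtain coverage with sample splitting and a Bayesian last layer.

The closest result is \citet{ohn2026}. For typical H\"older and compositional functions it gives honest adaptive credible balls of minimax size. These balls need a constant inflation and a correction to the radius or the prior, and that paper notes that no lower bound on the spread of a deep network posterior is known. We treat a narrower class of functions, and obtain the constant in the risk, the limiting shape of the marginals and the nominal coverage without inflation. For mean-field inference, both failure in wide networks \citep{coker2021} and overestimated predictive variance in linear models \citep{odgers2026} are known.

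Several ingredients come from elsewhere. The reading of the ELBO as a code length is due to \citet{hinton1993}. That a good lossy code acts like a posterior sample, with twice the Bayes risk, is due to \citet{donoho2002}; see also \citet{weissman2005} and \citet{song2025}, and \citet{kipnis2021} for coupling compression error with Gaussian noise. Our networks use bit extraction \citep{bartlett1998,yarotsky2018,siegel2023}. The constant-factor losses allowed in that literature are too large here, so we give a construction that loses only a factor $1+O(\delta)$. Ensembles with perturbed responses go back to \citet{breiman2000}. Their Bayesian versions \citep{osband2018,milios2020} perturb the data at the full noise level and also perturb the prior, whereas our perturbation tends to zero. Coverage across the function is the criterion of \citet{wahba1983} and \citet{nychka1988}.

\paragraph{Detailed contributions.}
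All weights are random, and the prior is that of \citet[Theorem 4.1]{bai2020}. It uses no information about the regression function.

Theorem \ref{thm:risk} shows that the ordinary posterior mean, and the mean of a variational ensemble, attain the oracle Bayes risk with a constant arbitrarily close to one. Theorem \ref{thm:bvm} is the Bernstein--von Mises theorem and the coverage statement. To our knowledge these are the first adaptive results of either kind for deep Bayesian networks. Theorem \ref{thm:single} shows that the uncertainty cannot be carried by the Gaussian slabs of a single architecture.

The results concern a random regression function and nearly global optimizers of the ELBO. They do not assert coverage for every fixed function, and they are not guarantees for a particular optimization algorithm.

\section{Preliminaries}

\paragraph{Nonparametric regression.}
The data $D=(X,Y)$ follow
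\[
Y_i=f_0(X_i)+\epsilon_i,\qquad X_i\sim\mathcal U([0,1]^p),\quad \epsilon_i\sim\N(0,1),\qquad i=1,\dots,n,
\]
where $f_0$ is a centered Gaussian process and $f_0$, the $X_i$ and the $\epsilon_i$ are independent. Unless subscripted, $\E$ and $\PP$ average over all randomness, including $f_0$. We write $|\cdot|$ for the Euclidean norm and $\|f\|_n^2=n^{-1}\sum_if(X_i)^2$.

The \emph{oracle posterior} is the true conditional law of $f_0$ given $D$. Its marginal at $x$ is denoted $\N(\widehat f(x),v(x))$. The smallest risk of any estimator is
\[
R_n=\E\|\widehat f-f_0\|_n^2 .
\]
Let $F_0=(f_0(X_i))_{i\le n}$ and $K=\Cov(F_0\mid X)$, and put $B=(I+K)^{-1}$ and $A=I-B$. Then $Y\mid X\sim\N(0,B^{-1})$, $F_0\mid D\sim\N(AY,A)$ and $nR_n=\E\tr A$.

\paragraph{Deep neural network.}
Let $f_\theta$ be the feedforward ReLU network with $p$ inputs, $L$ hidden layers of width $N$ and an affine output. The vector $\theta\in\R^T$ lists its weights and biases, $\|\theta\|_0$ counts the nonzero ones, and $F_\theta=(f_\theta(X_i))_{i\le n}$. Neither the weights nor the output are truncated.

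\paragraph{Variational inference.}
For $t\in[0,1]$ let $Y^t=Y+tZ$, where $Z\sim\N(0,I_n)$ is generated independently by the statistician, and let $\tau^2=1+t^2$. For a prior $\pi$ and a likelihood power $\beta\in(0,1]$, the negative ELBO for the responses $Y^t$ is, up to a constant,
\[
\Omega_{\beta,t}(q)=\KL(q\|\pi)+\frac{\beta}{2\tau^2}\,\E_q|Y^t-F_\theta|^2 .
\]
The usual objective has $\beta=1$ and $t=0$.

\section{Posteriors and variational ensembles with spike-and-slab prior}

The prior $\pi$ and the members $q$ of the variational family $\mathcal Q$ are the products
\[
\pi=\bigotimes_{i=1}^T\bigl\{\lambda\N(0,\sigma_0^2)+(1-\lambda)\delta_{\{0\}}\bigr\},\qquad
q=\bigotimes_{i=1}^T\bigl\{\phi_i\N(\mu_i,\sigma_i^2)+(1-\phi_i)\delta_{\{0\}}\bigr\}.
\]
The support $\gamma=\{i:\theta_i\ne0\}$ is called the architecture. We study three objects.
\begin{itemize}
\item The exact posterior $\Pi_\beta(d\theta)\propto\exp(-\beta|Y-F_\theta|^2/2)\,\pi(d\theta)$. It minimizes $\Omega_{\beta,0}$ over all probability measures.
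\item The variational posterior $\widehat q_{\beta,t}\in\mathcal Q$. This is any measurable function of $(X,Y^t)$ that minimizes $\Omega_{\beta,t}$ over $\mathcal Q$ up to a deterministic error $o(nR_n)$.
\item The variational ensemble $\overline Q_{\beta,t}=\E_Z\,\widehat q_{\beta,t}$, which averages the fits over the perturbation.
\end{itemize}

\section{Theoretical results}

We work under three conditions.

\begin{cond}\label{c:net}
$L\to\infty$, $\log L=o(\log n)$, and $\max(\sqrt n,p)\le N\le n^{c_0}$ for a constant $c_0$.
\end{cond}

\begin{cond}\label{c:prior}
$\sigma_0$ is constant and $-\log\lambda=\log T+\Lambda$, where $\Lambda=\delta[(L+1)\log N+\log(\sqrt n\,p)]$ and $\delta\in(0,1/4]$ is constant.
\end{cond}

\begin{cond}\label{c:truth}
$f_0$ depends on a fixed set of $d\ge1$ coordinates. As a function of these it is stationary, with covariance $\int e^{i\omega\cdot(x-x')}g(\omega)\,d\omega$. For some $\alpha>0$ we have $g(\omega)\asymp(1+|\omega|)^{-2\alpha-d}$, and $s^{2\alpha+d}g(s\omega)$ converges as $s\to\infty$ for almost every $\omega\in\R^d$.
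\end{cond}

Condition \ref{c:net} allows $L\asymp\log n$ and $N\asymp n/\log n$, and it allows $p$ to grow polynomially. Condition \ref{c:truth} covers Mat\'ern processes of every smoothness, amplitude and matrix of length scales. Set
\[
S=n^{d/(2\alpha+d)},\qquad \varepsilon_n^2=S/n,\qquad \mathcal I_t=\tfrac12\E\log\det(I+K/\tau^2).
\]
Lemma \ref{lem:oracle} gives $R_n\asymp\varepsilon_n^2$ and $\mathcal I_t\le CS$. Throughout, $c$ and $C$ are positive constants depending only on $g,d,\sigma_0,c_0$. In particular they do not depend on $\delta$ or $t$.

A \emph{rule} is a probability measure $q$ on parameters, chosen as a function of $(X,Y^t)$ and possibly of independent randomness. With $\theta\sim q$, define its excess information and its regret by
\[
\kappa(q)=\E\,\KL(q\|\pi)-\mathcal I_t,\qquad
\Delta(q)=\kappa(q)+\tfrac12\bigl(\tau^{-2}\E|Y^t-F_\theta|^2-n\bigr).
\]
The regret is the expected gap between the oracle's log evidence and the ELBO. Let $P$ be the law of $(X,Y^t,\theta)$. Let $P^\circ$ be the law under which $X$ is unchanged, $\theta\sim\pi$ is independent of $X$, and $Y^t\sim\N(F_\theta,\tau^2I)$. Since $Y^t$ has conditional entropy $\mathcal I_t+\frac n2\log(2\pi e\tau^2)$ given $X$,
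\begin{equation}\label{eq:basic}
\Delta(q)\ \ge\ \KL(P\|P^\circ)\ \ge\ 0 .
\end{equation}
The first inequality is an identity for rules without extra randomness, and follows from convexity otherwise. Note that \eqref{eq:basic} holds for any prior on any parameter space, and any map $\theta\mapsto F_\theta$ depending only on $X$.

Our first lemma shows that the mean-field family nearly attains this lower bound.

\begin{lem}\label{lem:elbo}
Assume Conditions \ref{c:net}--\ref{c:truth} and fix $t\in[0,1]$. For all large $n$ there is a rule $q^*$ with values in $\mathcal Q$ such that
\[
\KL(q^*\|\pi)\le\mathcal I_t+C\delta S,\qquad \tau^{-2}\,\E\,\E_{q^*}|Y^t-F_\theta|^2\le n+\delta S .
\]
\end{lem}

The second lemma shows that any rule with small regret must respond to the perturbation in a prescribed way.

\begin{lem}\label{lem:jitter}
Let $t\in(0,1]$, $A_t=K(K+\tau^2I)^{-1}$ and $\Gamma=(I+t^2A_t/\tau^2)^{-1}$. For any rule with finite regret $\Delta$, on an enlarged probability space,
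\begin{equation}\label{eq:jitter}
Z=\frac t{\tau^2}\,\Gamma(F_\theta-A_tY)+\Gamma^{1/2}(U+\rho),
\end{equation}
where $U\sim\N(0,I)$ is independent of $(D,\theta)$ and $\E|\rho|^2\le2\Delta$.
\end{lem}

\begin{remark}
Given $D$, the left side of \eqref{eq:jitter} is exactly standard normal. Conditional means therefore locate the center of the ensemble, and conditional characteristic functions give the shape of its marginals.
\end{remark}

We now state the main results.

\begin{thm}[Sharp risk]\label{thm:risk}
Assume Conditions \ref{c:net}--\ref{c:truth}.

(a) The ordinary posterior mean $\bar f=\int f_\theta\,d\Pi_1$ satisfies
\[
\limsup_{n\to\infty}\frac{\E\|\bar f-f_0\|_n^2}{R_n}\le1+C\sqrt\delta,
\qquad
\liminf_{\delta\to0}\liminf_{n\to\infty}\frac{\E\int\|f_\theta-\bar f\|_n^2\,d\Pi_1}{R_n}\ge1 .
\]

(b) For $t\in(0,1]$, the ensemble mean $\bar f=\int f_\theta\,d\overline Q_{1,t}$ satisfies
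\[
\limsup_{n\to\infty}\frac{\E\|\bar f-f_0\|_n^2}{R_n}\le1+C\Bigl(\frac\delta{t^2}+t^4\Bigr).
\]
For $t=\delta^{1/6}$ the bound is $1+O(\delta^{2/3})$.
\end{thm}

Write $W\xrightarrow{\ *\ }w$ if $\lim_{\delta\to0}\limsup_{n\to\infty}\PP(|W-w|>\eta)=0$ for every $\eta>0$. Fix a level $\ell\in(0,1)$, and let $\mathrm{CI}_Q(x)$ be the interval between the $(1-\ell)/2$ and $(1+\ell)/2$ quantiles of $f_\theta(x)$ under $Q$.

\begin{thm}[Bernstein--von Mises and coverage]\label{thm:bvm}
Assume Conditions \ref{c:net}--\ref{c:truth}. Let $\beta=1-\sqrt\delta$, and let $t=t(\delta)$ satisfy $t\to0$ and $t^2\log(1/\delta)\to\infty$ as $\delta\to0$. Let $Q$ be either $\Pi_\beta$ or $\overline Q_{\beta,t}$. Then, with $\Phi$ the standard normal distribution function,
\begin{equation}\label{eq:bvm}
\int_{[0,1]^p}\sup_{z\in\R}\Bigl|Q\Bigl(f_\theta(x)\le\widehat f(x)+z\sqrt{v(x)}\Bigr)-\Phi(z)\Bigr|\,dx\xrightarrow{\ *\ }0,
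\end{equation}
and
\begin{equation}\label{eq:cover}
\int_{[0,1]^p}1\{f_0(x)\in\mathrm{CI}_Q(x)\}\,dx\xrightarrow{\ *\ }\ell .
\end{equation}
\end{thm}

\begin{remark}
By \eqref{eq:bvm}, at most new inputs the interval has the same center and length as the oracle's, to first order. This is not the automatic calibration of a Bayesian under their own prior, because $f_0$ is not drawn from $\pi$ and one prior serves every law in Condition \ref{c:truth}. By Markov's inequality, \eqref{eq:bvm} and \eqref{eq:cover} also hold in frequentist probability, given $f_0$, outside a set of functions whose probability vanishes in the same double limit.
\end{remark}

\begin{thm}[A single architecture]\label{thm:single}
Assume Conditions \ref{c:net}--\ref{c:truth}. Draw an architecture $\gamma$ from $\widehat q_{1,0}$, let $q_\gamma$ be $\widehat q_{1,0}$ conditioned on it, and let $\bar f_\gamma=\int f_\theta\,dq_\gamma$. Then
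\[
\limsup_{n\to\infty}\frac{\E\int\|f_\theta-\bar f_\gamma\|_n^2\,dq_\gamma}{R_n}\le C\delta,\qquad
\liminf_{\delta\to0}\liminf_{n\to\infty}\frac{\E\|\bar f_\gamma-f_0\|_n^2}{R_n}\ge2,
\]
and $\int1\{f_0(x)\in\mathrm{CI}_{q_\gamma}(x)\}\,dx\xrightarrow{\ *\ }0$. The last limit is unchanged if the intervals are inflated by any constant factor.
\end{thm}

\begin{remark}
The proof shows that $q_\gamma\in\mathcal Q$ is itself within $o(S)$ of the optimal ELBO in expectation. A nearly optimal ELBO therefore does not imply calibration without the perturbation.
\end{remark}

\section{Implementation}

The ensemble uses only a routine for the usual variational fit, such as that of \citet{bai2020}. For $k=1,\dots,n_e$:
\begin{enumerate}
\item Draw $Z_k\sim\N(0,I_n)$.
\item Minimize $\Omega_{\beta,t}$ over $\mathcal Q$ with responses $Y+tZ_k$. This is the usual fit with noise variance $(1+t^2)/\beta$.
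\item Draw one sparse network $\theta_k$ from the result.
\end{enumerate}
Report the average and the quantiles of $f_{\theta_1}(x),\dots,f_{\theta_{n_e}}(x)$. If the fits reach the accuracy required in Section 3, these networks are independent draws from $\overline Q_{\beta,t}$ given $D$. Their empirical distribution adds $O(n_e^{-1/2})$ to the expected distance in \eqref{eq:bvm}, uniformly in $n$. The number of members needed for a given accuracy thus does not grow with the sample size.

\section{Conclusion and discussion}

A sparse deep prior, given no information about the covariance, reproduces the predictions and pointwise uncertainty of the correct Gaussian process model. Mean-field inference does the same after averaging over a small perturbation of the responses.

Three questions remain open. We do not determine whether the exact minimizer of $\Omega_{1,0}$, without conditioning on an architecture, is calibrated. We do not know whether Theorem \ref{thm:bvm} holds at $\beta=1$; the slight tempering is used to exclude fitting of high-frequency noise. Finally, our proofs use a specially built network to bound the optimal ELBO, and we do not show that gradient methods reach a comparable value.

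\newpage
\begin{center}\textbf{\Large Supplementary Document}\end{center}
\appendix

\section{Proofs of theoretical results}

We use three standard facts.

\emph{Transport} \citep{talagrand1996}. If the conditional law of a random vector $W$ given a random element $\mathcal F$ has expected KL divergence at most $\Delta$ from $\N(0,I)$, then on an enlarged space $W=U+\rho$, where $U\sim\N(0,I)$ is independent of $\mathcal F$ and $\E|\rho|^2\le2\Delta$.

\emph{Change of measure.} For every event $\mathcal E$,
\begin{equation}\label{eq:change}
P(\mathcal E)\le\frac{\KL(P\|P^\circ)+\log2}{\log(1/P^\circ(\mathcal E))}.
\end{equation}

\emph{Stability.} If $\|\theta\|_\infty,\|\theta'\|_\infty\le w$ and $w\ge1$, changing one layer at a time gives
\begin{equation}\label{eq:lip}
\|f_\theta-f_{\theta'}\|_\infty\le(L+1)\{(N+1)w\}^{L+1}\|\theta-\theta'\|_\infty .
\end{equation}

\subsection{The oracle posterior}

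Fix an integer $r$ with $2r\ge2\alpha+d$. A cube of level $j$ is a dyadic cube of side $2^{-j}$ in the $d$ relevant coordinates. Let $V_j$ consist of the functions that are polynomials of degree less than $r$ on each such cube. The space $V_{j+1}\ominus V_j$ has an orthonormal basis obtained by rescaling one fixed finite family to each cube of level $j$ \citep{alpert1993}. We call these functions wavelets of level $j$. They are orthogonal to polynomials of degree less than $r$. The distance from $e^{i\omega\cdot x}$ to $V_j$ is at most $C\min(1,2^{-j}|\omega|)^r$. Integrating its square against $g$ gives
\begin{equation}\label{eq:approx}
\E\operatorname{dist}_{L^2}(f_0,V_j)^2\le C4^{-j\alpha}.
\end{equation}

Define $J$ by $2^{Jd}\le S<2^{(J+1)d}$, so that $n\asymp2^{J(2\alpha+d)}$. Fix an integer $M\ge1$. Constants that depend on $M$ are written $C_M$, and $o(\cdot)$ terms are for fixed $M$. Let $\psi(x)\in\R^m$ list the wavelet basis of $V_{J+M}$, including an orthonormal basis of $V_0$. Then $m\asymp2^{Md}S$ and $|\psi(x)|^2\le Cm$. Let $\Psi$ have rows $n^{-1/2}\psi(X_i)^\top$, let $G=\Psi^\top\Psi$, and let $P_M$ be the orthogonal projection onto the range of $\Psi$. Write
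\[
\xi=\sqrt n\int f_0\psi,\qquad F_0=\Psi\xi+e .
\]
On the event $\mathcal G=\{\|G-I\|\le1/2\}$ put $a_x=S^{-1/2}\Psi G^{-1}\psi(x)$, and put $a_x=0$ otherwise. On $\mathcal G$, the function $x\mapsto\varepsilon_n\ip{a_x}F$ is the least squares fit to $F\in\R^n$ in $V_{J+M}$. By the definition,
\begin{equation}\label{eq:frame}
|a_x|\le C_M,\qquad \int a_xa_x^\top\,dx\preceq\frac2S\,I .
\end{equation}

\begin{lem}\label{lem:oracle}
(i) $\E\|G-I\|\to0$, $\E|e|^2\le C4^{-M\alpha}S$ and $\E|\Psi^\top e|^2=o(S)$.

(ii) $\E\,1_{\mathcal G}\int|f_0(x)/\varepsilon_n-\ip{a_x}{F_0}|^2dx\le C4^{-M\alpha}+o(1)$.

(iii) On $\mathcal G$, $v(x)\ge c\,\varepsilon_n^2$ for all $x$. For large $n$, $cS\le nR_n\le2\mathcal I_0\le CS$.
\end{lem}

\begin{proof}
(i) In an orthonormal basis adapted to the cubes of level $J+M$, the matrix $G$ is block diagonal with blocks of bounded size. Each entry averages $n$ independent variables whose magnitudes and variances are at most $Cm$. Since $m\log m=o(n)$, Bernstein's inequality gives the first claim. The second is \eqref{eq:approx}. Given $f_0$, the vector $\Psi^\top e$ is a sum of independent centered terms, so $\E|\Psi^\top e|^2\le Cm\,\E|e|^2/n=o(S)$.

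(ii) The least squares fit has coefficients $n^{-1/2}(\xi+G^{-1}\Psi^\top e)$. Apply (i).

(iii) Let $u$ be a smooth bump of width $2^{-J}$ with $u(x)=1$, and write $u(y)=\int e^{i\omega\cdot y}\widehat u(\omega)d\omega$. By scaling, $\int|\widehat u|^2/g\le C4^{J\alpha}\le Cn/S$. On $\mathcal G$ each cube of level $J$ contains at most $Cn/S$ design points, so $\sum_iu(X_i)^2\le Cn/S$. For any weights $w_i$, apply Cauchy--Schwarz to $1=\{u(x)-\sum w_iu(X_i)\}+\sum w_iu(X_i)$. This gives
\[
1\le\Bigl(\int|\widehat u|^2/g+\sum_iu(X_i)^2\Bigr)\operatorname{Var}\Bigl(f_0(x)-\sum_iw_iY_i\Bigm|X\Bigr).
\]
Minimizing over $w$ bounds $v(x)$ from below, and hence also $\tr A=\sum_iv(X_i)$.

By \eqref{eq:approx}, the eigenvalues of $K$ beyond the largest $\dim V_j$ have expected sum at most $Cn4^{-j\alpha}$. Also $\tr K\le Cn$. The $k$th eigenvalue therefore has expectation at most $C(S/k)^{1+2\alpha/d}$, and Jensen's inequality gives $\mathcal I_0\le CS$. Finally $\tr A\le\log\det(I+K)$.
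\end{proof}

\subsection{Proof of Lemma \ref{lem:elbo}}

We first construct a nearly optimal code that can be decoded locally, and then store it in a network.

A \emph{table code} has $O(\log^2n)$ components. Component $i$ has a level $j_i\le J$ and a list of $k_i\ge2$ functions on the unit cube, called atoms. We require that the $k_i$ are bounded, that the atoms lie in a fixed space $V_{j'}$, and that their sup norms are bounded by a fixed power of $n$. A \emph{codeword} chooses one atom for each component $i$ and each cube of level $j_i$, moves it affinely to that cube, and adds the results. The index of a chosen atom is called a symbol. The \emph{length} of the code is $H=\sum_i2^{j_id}\log k_i$. For a codeword $h$ write $F_h=(h(X_i))_{i\le n}$.

\begin{lem}\label{lem:code}
Fix $\eta>0$ and $t\in[0,1]$. For large $n$ there is a deterministic table code with
\[
H\le\mathcal I_t+\eta S,\qquad \tau^{-2}\,\E\min_h|Y^t-F_h|^2\le n+\eta S .
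\]
\end{lem}

\begin{proof}
Dividing the responses and $f_0$ by $\tau$ reduces the claim to $t=0$.

\emph{Step 1: reduction to coefficients.} Write $\Psi=OG^{1/2}$, where $O$ has orthonormal columns and depends only on $X$. Then $\zeta=O^\top\epsilon\sim\N(0,I_m)$ is independent of $(X,f_0)$. Let $\tilde\xi=\xi+\zeta$. We will quantize $\tilde\xi$ to a vector $\check\xi$, a function of $\tilde\xi$ alone, with $\E|\tilde\xi-\check\xi|^2\le Cm$. The codeword is $h=n^{-1/2}\ip{\check\xi}\psi$. It may depend on unobserved quantities, since it only serves to bound a minimum.

Put $u=\xi-\check\xi$, so that $Y-F_h=\Psi u+e+\epsilon$. The triple $(u,\zeta,f_0)$ is independent of $X$. Orthogonality in $L^2$ therefore gives $\E|\Psi u+e|^2=\E|u|^2+\E|e|^2$. Also $\E\ip\epsilon e=0$, and $\E\ip\epsilon{\Psi u}=\E\ip\zeta{G^{1/2}u}=\E\ip\zeta u+o(S)$ by Lemma \ref{lem:oracle}(i). Hence
\begin{equation}\label{eq:dist}
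\E|Y-F_h|^2\le n+\bigl(\E|\tilde\xi-\check\xi|^2-m\bigr)+C4^{-M\alpha}S+o(S).
\end{equation}

\emph{Step 2: coarse levels.} By \eqref{eq:approx} and stationarity, a coordinate of $\xi$ at level $j$ has variance at most $C2^{(J-j)(2\alpha+d)}$. Here the basis of $V_0$ counts as level $0$. Let $j_0=J-M$. For $j<j_0$, round each coordinate $\tilde\xi_a$ of level $j$ to the nearest number of the form $\sum_{0\le s<s_j}\pm2^s$, where $s_j=C_1(J-j)$ and $C_1$ is a large integer. These numbers are the odd integers in $(-2^{s_j},2^{s_j})$. The mean squared error is at most $1+4^{-s_j}\E\tilde\xi_a^4\le2$.

Each triple of a level, a wavelet type and a bit $s$ forms a component with two atoms. There are $O(\log^2n)$ of them. Their total length, and their contribution to the bracket in \eqref{eq:dist}, are at most
\[
C\sum_{j<j_0}2^{jd}(J-j)\le CM2^{-Md}S .
\]

\emph{Step 3: the remaining levels.} Let $\Sigma$ be the covariance of the coordinates of $\xi$ at levels $j_0\le j<J+M$. Its diagonal is bounded by $C_M$. For a large constant $M'$, group these coordinates into blocks according to the cube of level $j_0-M'$ containing their support. By stationarity all blocks have the same covariance $\Sigma_\square$. Their dimension $b$ does not depend on $n$ and tends to infinity with $M'$.

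We use Shannon's random coding argument. Let $U\sim\N(0,\Sigma_\square)$ and $W=U+\N(0,I_b)$, and put $i_b=\frac12\log\det(I+\Sigma_\square)$. Let $\mathcal E$ be the set of pairs with
\[
\bigl||W-U|^2-b\bigr|\le b^{2/3},\qquad W^\top(I+\Sigma_\square)^{-1}W\le b+b^{2/3},\qquad |U|\le b .
\]
By the Chebyshev and Markov inequalities, $\PP(\mathcal E)\to1$ as $b\to\infty$, uniformly in $n$. On $\mathcal E$ the density of the joint law relative to the product of its marginals is at most $\exp(i_b+b^{2/3})$. Thus, whenever $\PP(\mathcal E\mid W)\ge1/2$, an independent copy $U'$ of $U$ has $(U',W)\in\mathcal E$ with conditional probability at least $\frac12\exp(-i_b-b^{2/3})$.

Draw $\lceil\exp(i_b+2b^{2/3})\rceil$ such copies, replace those of norm above $b$ by zero, and append the zero vector. With probability $1-o_b(1)$, one of these vectors is within squared distance $b+b^{2/3}$ of $W$. Otherwise use zero, noting that $\E|W|^4\le C_Mb^2$. Some deterministic list therefore has log size at most $i_b+o(b)$ and mean squared error at most $b+o(b)$.

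Use this list in every block. This is one more component, with boundedly many atoms. Let $\Sigma_{\rm bl}$ be the block diagonal part of $\Sigma$. The component has length at most $\frac12\log\det(I+\Sigma_{\rm bl})+o_{M'}(1)S$, and it contributes at most $o_{M'}(1)S$ to the bracket in \eqref{eq:dist}. Here $o_{M'}(1)\to0$ as $M'\to\infty$ for fixed $M$, uniformly in large $n$.

\emph{Step 4: dependence between blocks.} The wavelets in Step 3 are the functions $2^{j_0d/2}u_a(2^{j_0}x-k)$, for a finite family $(u_a)$ depending only on $M$. The covariance between two coordinates at lag $l\in\mathbb Z^d$ is
\[
n2^{-j_0(2\alpha+d)}\int g_{j_0}(\omega)\,\widehat u_a(\omega)\overline{\widehat u_{a'}(\omega)}\,e^{i\omega\cdot l}d\omega,\qquad g_j(\omega)=2^{j(2\alpha+d)}g(2^j\omega),
\]
where $\widehat u_a(\omega)=\int u_a(x)e^{i\omega\cdot x}dx$. The prefactor is at most $C_M$. The vanishing moments give $|\widehat u_a(\omega)|\le C_M\min(1,|\omega|^r)$. So $g_j\widehat u_a\overline{\widehat u_{a'}}$ is dominated by $C_M(1+|\omega|)^{-2\alpha-d}$, and by Condition \ref{c:truth} it converges almost everywhere as $j\to\infty$. Its $2\pi$-periodization thus converges in $L^2$. By Parseval's identity, the covariances are square summable in $l$, with tails that are small uniformly in $n$.

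At lag $l$, a fraction at most $\min(1,\|l\|_12^{-M'})$ of the cubes of level $j_0$ have their partner in another block. Therefore $\|\Sigma-\Sigma_{\rm bl}\|_F^2=o_{M'}(1)S$. On $[0,1]$, the function $s\mapsto\log\det\{I+\Sigma_{\rm bl}+s(\Sigma-\Sigma_{\rm bl})\}$ has derivative zero at $s=0$ and second derivative at least $-\|\Sigma-\Sigma_{\rm bl}\|_F^2$. Hence
\[
\log\det(I+\Sigma_{\rm bl})\le\log\det(I+\Sigma)+o_{M'}(1)S .
\]

\emph{Step 5: comparison with $K$.} Choose $\eta_n\to0$ such that $\|G-I\|\le\eta_n$ with probability tending to one. On this event $O^\top F_0=G^{1/2}(\xi+w)$, where $w=G^{-1}\Psi^\top e$. With covariances conditional on $X$, eigenvalue interlacing gives
\[
\log\det(I+K)\ge\log\det(I+O^\top KO)\ge m\log(1-\eta_n)+\log\det\{I+\Cov(\xi+w)\}.
\]
Let $\Sigma_s=\Cov(\xi+sw)$. The derivative of $\log\det(I+\Sigma_s)$ is $2\E[\ip{(I+\Sigma_s)^{-1}(\xi+sw)}w\mid X]$. Its absolute value is at most $(m\E[|w|^2\mid X])^{1/2}$, because $y/(1+y)^2\le1/4$ for $y\ge0$. Moreover $\log\det(I+\Cov\xi)\ge\log\det(I+\Sigma)$, and the latter is at most $C_MS$. Taking expectations and using Lemma \ref{lem:oracle}(i), we obtain $2\mathcal I_0\ge\log\det(I+\Sigma)-o(S)$.

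The lemma follows by choosing first $M$, then $M'$, and then $n$ large.
\end{proof}

\begin{lem}\label{lem:network}
Fix a sequence of table codes. Suppose that every relevant coordinate of every $X_i$ is at distance at least $n^{-3}$ from $2^{-J-j'}\mathbb Z$. For large $n$ and every codeword $h$, some $q\in\mathcal Q$ satisfies
\[
\KL(q\|\pi)\le(1+C\delta)H+o(S),\qquad \E_q|F_\theta-F_h|^2\le n^{-2}.
\]
The $o(S)$ term is uniform in $h$ and $X$, and $C$ does not depend on the codes.
\end{lem}

\begin{proof}
\emph{Step 1: elementary networks.} Put $\nu=S^{1/10}$. In a subnetwork of bounded depth we may use parameters as large as any fixed power of $n$. Indeed, by homogeneity each unit can be scaled down and then amplified along a chain of boundedly many edges with weights at most $\nu$. Signals can be carried to later layers using $y=y_+-(-y)_+$.

For an integer $k\ge1$ let $\saw_k(u)=\operatorname{dist}(ku,2\mathbb Z)$ on $[0,1]$. It needs one hidden layer of $k$ units, with weights at most $2k$, and $\saw_k\circ\saw_{k'}=\saw_{kk'}$. For $j=O(\log n)$, the function $\saw_{2^j}$ thus has bounded depth and size $O(\nu)$. Each of the following operations has bounded depth and size at most $\nu n^{o(1)}$.
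\begin{itemize}
\item \emph{Binary digits.} Away from $2^{-j}\mathbb Z$, the $j$th digit of $u$ is $1\{\saw_{2^{j+1}}(u/2+2^{-j-2})<1/2\}$. For $j\le J+j'$, a ramp of slope $n^3$ computes it exactly at the design points. One further unit gives the indicator of any prescribed pattern of digits.
\item \emph{Selection.} For $z\in\{0,1\}$ and $|y|\le w$, we have $zy=(y+w(z-1))_+-(-y+w(z-1))_+$.
\item \emph{Atoms.} Truncating $u-u^2=\sum_{j\ge1}4^{-j}\saw_{2^j}(u)$ \citep{yarotsky2017} gives squares, hence products and polynomials of fixed degree, with error any prescribed negative power of $n$. The position of $x$ within its cube is affine in $x$ and its digits. The next $j'$ digits of each coordinate select the polynomial piece. So every atom can be evaluated to this accuracy.
\end{itemize}
It remains to retrieve, for each component, the symbol of the cube containing $x$.

\emph{Step 2: storing the symbols.} Consider a component with $k$ atoms and level $j$. Let $s$ be the largest power of two with $k^s\le\nu$, and $L'$ the largest power of two with $L'\le L/4$. Put $\mathsf b=k^s+2$. Then $k^s>\sqrt\nu$ and
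\begin{equation}\label{eq:word}
sL'\log k\ge cL\log n .
\end{equation}
A cube is addressed by $jd$ binary digits. Use $\log_2(sL')$ of them as the position within a \emph{word} of $sL'$ symbols, and split the others evenly into a row address and a column address. If there are too few digits, use a single word and pad it arbitrarily. There are at most $2\sqrt S$ rows and columns.

Encode a word by $L'$ integers $z_1,\dots,z_{L'}\in\{1,\dots,\mathsf b-2\}$, each representing $s$ symbols, and set $z_{L'+1}=1$. The set
\[
\bigl\{u\in[0,1]:\ \saw_{\mathsf b^{i-1}}(u)\in[z_i/\mathsf b,(z_i+1)/\mathsf b]\ \text{ for } i=1,\dots,L'+1\bigr\}
\]
is an interval of length $\mathsf b^{-L'-1}$. The word is stored in one \emph{memory weight}, which may take any value in this interval.

Arrange the memory weights as the matrix of a layer whose inputs are the column indicators. This layer outputs one column, and selection by the row indicators yields the required weight $u$. Apply $\saw_{\mathsf b}$ repeatedly, using at most $2L'$ layers, and keep all iterates. For $i\le L'$, the number $\saw_{\mathsf b^{i-1}}(u)$ is at distance at least $\mathsf b^{-2}$ from $\mathsf b^{-1}\mathbb Z$, because $1\le z_{i+1}\le\mathsf b-2$. The indicator that a given symbol in $z_i$ has a given value is therefore computed exactly by a continuous piecewise linear function of this number, with $O(\mathsf b)$ pieces and slopes at most $\mathsf b^2$. Select the position within the word, select the atom, and add the components.

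The resulting network is within $n^{-3}$ of $h$ at the design points, for all memory weights in their intervals. Its depth is at most $L/2+O(1)$, and we pad it to depth $L$. Apart from the memory weights it has at most $S^{1/2}n^{o(1)}$ parameters, each at most $3\nu$ in absolute value. Its width is at most $S^{1/2}n^{o(1)}\le\sqrt n\le N$.

\emph{Step 3: the variational distribution.} Set $\phi_i=1$ on the parameters used and $\phi_i=0$ elsewhere. Center each memory weight at the midpoint of its interval, with standard deviation $\mathsf b^{-L'-1}/n$. Center the other parameters at their values, with standard deviation $n^{-C_2L}$ for a large constant $C_2$.

Outside an event of probability at most $2Te^{-n^2/8}$, every parameter is within $n/2$ standard deviations of its mean. Then the memory weights lie in their intervals, and \eqref{eq:lip} gives $\max_i|f_\theta(X_i)-h(X_i)|\le n^{-2}$. The exceptional event is negligible by Cauchy--Schwarz, since \eqref{eq:lip} and Gaussian moments give $\E_q\|f_\theta\|_\infty^4\le n^{O(L)}$. This proves the second claim.

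The unused parameters contribute at most $-T\log(1-\lambda)\le1$ to $\KL(q\|\pi)$. A used parameter contributes at most
\[
\log T+\Lambda+\log(\sigma_0/\sigma_i)+(\mu_i^2+\sigma_i^2)/(2\sigma_0^2).
\]
The parameters other than memory weights thus contribute at most $S^{1/2}\nu^2n^{o(1)}=o(S)$. A memory weight contributes $sL'\log k+\Lambda+O(\log n)$. By \eqref{eq:word} and $L\to\infty$, this is at most $(1+C\delta)sL'\log k$ for large $n$. The numbers $sL'\log k$, summed over all words, total at most $H+n^{o(1)}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:elbo}]
Take the code of Lemma \ref{lem:code} with $\eta=\delta$, and apply Lemma \ref{lem:network} to the codeword closest to $Y^t$. Since $\mathcal I_t\le CS$, the KL bound follows. The condition on the design fails with probability $O(S/n^2)$. In that case let $q^*$ be the point mass at $\theta=0$, whose KL divergence is at most $1$ and whose expected loss given $X$ is $O(n)$. The total expected loss exceeds that of the code by at most $o(1)$. Applying Lemma \ref{lem:code} with $\delta/2$ in place of $\delta$ absorbs this term.
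\end{proof}

\subsection{Proof of Lemma \ref{lem:jitter}}

\begin{proof}
Extend both $P$ and $P^\circ$ by drawing $Y$ from its true conditional law given $(X,Y^t)$. Their KL divergence is unchanged. The extension of $P$ is the true joint law, because the rule sees only $(X,Y^t)$. Under the extension of $P^\circ$, the conditional density of $Y^t$ given $(D,\theta)$ is proportional to
\[
\exp\Bigl\{-\frac{|y-F_\theta|^2}{2\tau^2}-\frac{|y-Y|^2}{2t^2}+\frac12y^\top(K+\tau^2I)^{-1}y\Bigr\}.
\]
Substitute $y=Y+tz$ and use $\tau^{-2}I-(K+\tau^2I)^{-1}=A_t/\tau^2$. Up to a constant, the exponent becomes
\[
-\tfrac12z^\top\Gamma^{-1}z+t\tau^{-2}\ip z{F_\theta-A_tY}.
\]
So under $P^\circ$ the vector $\Gamma^{-1/2}\{Z-t\tau^{-2}\Gamma(F_\theta-A_tY)\}$ is standard normal given $(D,\theta)$. By the chain rule and \eqref{eq:basic}, its true conditional law has expected KL divergence at most $\Delta$ from $\N(0,I)$. The transport inequality completes the proof.
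\end{proof}

We record that $I/2\preceq\Gamma\preceq I$ and $A-A_t=t^2A(K+\tau^2I)^{-1}$. Consequently
\begin{equation}\label{eq:At}
\|A-A_t\|\le t^2,\qquad \E|(A-A_t)Y|^2\le t^4\,\E\tr A\le Ct^4S .
\end{equation}

\subsection{Consequences of small regret}

\begin{lem}\label{lem:regret}
Let $q$ be $\widehat q_{\beta,t}$, or $\Pi_\beta$ with $t=0$. For fixed $\delta,t$ and large $n$:

(i) if $\beta=1-\sqrt\delta$, then $\Delta\le C\sqrt\delta\,S$ and $\kappa\le C\sqrt\delta\,S$;

(ii) if $\beta=1$, then $\Delta\le C\delta S$, $\E\|\theta\|_0\le CS/(L\log n)$ and $\kappa\le CS$.
\end{lem}

\begin{proof}
Comparing $\E\,\Omega_{\beta,t}(q)$ with $\E\,\Omega_{\beta,t}(q^*)$ gives $(1-\beta)\kappa+\beta\Delta\le C\delta S$. Since $\Delta\ge0$ and $\kappa\ge-\mathcal I_t\ge-CS$, this proves (i) and the first claim of (ii).

Let $\pi'$ be the prior with $\lambda$ replaced by $1/T$. For every $q$,
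\begin{equation}\label{eq:slack}
\KL(q\|\pi')\le\KL(q\|\pi)-\Lambda\,\E_q\|\theta\|_0+2 .
\end{equation}
Inequality \eqref{eq:basic} for $\pi'$ yields $\Lambda\E\|\theta\|_0\le\Delta+2$, which is the second claim.

For the third, note first that $\E\,\KL(q\|\pi)\le\mathcal I_t+\Delta+n/2\le Cn$. Since $\E_\pi e^{|\theta|^2/4\sigma_0^2}\le2$, the Donsker--Varadhan inequality gives $\E|\theta|^2\le Cn$. Thus $\PP(\|\theta\|_\infty>n^2)\le Cn^{-3}$. On this event set $\tilde\theta=0$. Otherwise obtain $\tilde\theta$ by rounding toward zero to multiples of $n^{-C_3L}$, with $C_3$ large. By \eqref{eq:lip} and $\E|Y^t|^4\le Cn^2$,
\[
\E|Y^t-F_{\tilde\theta}|^2\le\E|Y^t-F_\theta|^2+o(1).
\]
Put a prior on the rounded vectors by choosing the support size, the support and the values uniformly. It gives $\tilde\theta$ mass at least $\exp\{-C(\|\theta\|_0+1)L\log n\}$. Apply \eqref{eq:basic} to this prior and the point mass at $\tilde\theta$. It gives
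\[
\tfrac12\bigl(n-\tau^{-2}\E|Y^t-F_\theta|^2\bigr)\le C(\E\|\theta\|_0+1)L\log n+o(1)\le CS .
\]
The left side equals $\kappa-\Delta$.
\end{proof}

\begin{lem}\label{lem:draw}
Let $t=0$, and consider a rule with $\Delta,\kappa\le CS$. Write $F=F_\theta$ and
\[
\chi=\E|F-AY|^2-\E\ip{BY}{F-AY}-nR_n .
\]
Then $|\chi|\le C\sqrt{S\Delta}$, and
\begin{align}
\E|P_M(F-AY)|^2&\ge nR_n-C4^{-M\alpha}S-C\sqrt{m\Delta},\label{eq:low}\\
\E|(I-P_M)F|^2&\le C\bigl(4^{-M\alpha}S+\kappa_++\sqrt{m\Delta}\bigr).\label{eq:high}
\end{align}
Inequality \eqref{eq:high} also holds for $t\in(0,1]$.
\end{lem}

\begin{proof}
Let $W=Y-F$. By \eqref{eq:basic} and transport, $W=U+\rho$, with $U\sim\N(0,I)$ independent of $(X,\theta)$ and $\E|\rho|^2\le2\Delta$. We have
\[
F-AY=BY-W=BF-AW .
\]
Put $y=\E|F-AY|^2$, which is finite. Expanding the definition of $\chi$ and using $\E\ip{BF}U=0$,
\[
\chi=\E\ip W{AW}-nR_n-\E\ip{BF}\rho .
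\]
Now $\E\ip U{AU}=nR_n$, $\E|AU|^2\le nR_n$ and $\E|BF|^2\le2y+2\E|AW|^2\le C(y+S)$. So $|\chi|\le C\sqrt{\Delta(y+S)}$.

Next expand $W=BY-(F-AY)$. Since $\E|BY|^2=n-nR_n$, we get $\E|W|^2-n=nR_n-y+2\chi$. The left side is $2(\Delta-\kappa)$, so
\begin{equation}\label{eq:identity}
y=nR_n+2\kappa-2\Delta+2\chi .
\end{equation}
Together with the bound on $\chi$, this gives $y\le CS$ and then $|\chi|\le C\sqrt{S\Delta}$.

For \eqref{eq:low}, write $Y=F+U+\rho$ and use Cauchy--Schwarz to obtain
\begin{gather*}
\E|P_MBY|^2=\E\tr(P_MB),\qquad \E|P_MW|^2\ge\E\tr P_M-C\sqrt{m\Delta},\\
\E\ip{P_MBY}W=\E\tr(P_MB)+\E\ip{P_MB\rho}U+\E\ip{P_MBY}\rho\le\E\tr(P_MB)+C\sqrt{m\Delta}.
\end{gather*}
Hence $\E|P_M(BY-W)|^2\ge\E\tr(P_MA)-C\sqrt{m\Delta}$. Since $A\preceq K$,
\[
\E\tr\{(I-P_M)A\}\le\E|(I-P_M)F_0|^2\le\E|e|^2\le C4^{-M\alpha}S,
\]
and \eqref{eq:low} follows.

Subtracting \eqref{eq:low} from \eqref{eq:identity} bounds $\E|(I-P_M)(F-AY)|^2$. By Jensen's inequality, $\E|(I-P_M)AY|^2\le\E|(I-P_M)F_0|^2$. These two bounds give \eqref{eq:high}. For $t>0$, divide $Y^t$, $f_0$ and $f_\theta$ by $\tau$ and apply the same argument.
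\end{proof}

\begin{lem}\label{lem:stein}
Let $\bar F(Y)=\int F_\theta\,d\Pi_\beta$, and let $\chi$ be as above for the rule $\Pi_\beta$. Then $\E|\bar F-AY|^2\le\chi$.
\end{lem}

\begin{proof}
Fix $X$, and let $\mathcal V(Y)$ be the trace of the posterior covariance of $F_\theta$. Differentiating under the integral gives $\operatorname{div}\bar F=\beta\mathcal V$. Comparing $\Pi_\beta$ with the point mass at zero gives $\int|Y-F_\theta|^2d\Pi_\beta\le|Y|^2+2/\beta$, so $\bar F$ and its derivative grow polynomially. Gaussian integration by parts under $Y\sim\N(0,B^{-1})$ now yields
\[
\E\ip{BY}{\bar F-AY}=\beta\,\E\mathcal V-nR_n .
\]
Therefore $\chi=\E|F_\theta-AY|^2-\beta\E\mathcal V=\E|\bar F-AY|^2+(1-\beta)\E\mathcal V$.
\end{proof}

\subsection{Main theorems}

\begin{proof}[Proof of Theorem \ref{thm:risk}]
For any function $\bar F$ of the data, $\E|\bar F-F_0|^2=nR_n+\E|\bar F-AY|^2$. Recall that $nR_n\asymp S$.

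(a) Lemmas \ref{lem:regret}(ii), \ref{lem:draw} and \ref{lem:stein} give $\E|\bar F-AY|^2\le C\sqrt\delta\,S$. This is the risk bound. By \eqref{eq:low},
\[
\E|F_\theta-\bar F|^2=\E|F_\theta-AY|^2-\E|\bar F-AY|^2\ge nR_n-C4^{-M\alpha}S-C_M\sqrt\delta\,S .
\]
Let $n\to\infty$, then $\delta\to0$, and then $M\to\infty$.

(b) For the rule $\widehat q_{1,t}$, the conditional law of $\theta$ given $D$ is $\overline Q_{1,t}$. Taking conditional expectations in \eqref{eq:jitter} gives
\[
\bar F-A_tY=-\tau^2t^{-1}\Gamma^{-1/2}\E[\rho\mid D].
\]
Thus $\E|\bar F-A_tY|^2\le16\Delta/t^2\le C\delta S/t^2$. Combine this with \eqref{eq:At}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bvm}]
If a double limit failed, it would fail along a sequence with $\delta\to0$ and $n\to\infty$ in which $n$ is large enough for Lemma \ref{lem:regret}(i). We may therefore work along such a sequence, with $\Delta,\kappa\le C\sqrt\delta\,S=o(S)$. Let $x$ be uniform on $[0,1]^p$ and independent of everything else. Write $d_{BL}$ for the bounded Lipschitz distance.

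\emph{Step 1: local averages.} We claim that, for fixed $M$,
\begin{equation}\label{eq:local}
d_{BL}\Bigl(\mathrm{Law}\bigl(\ip{a_x}{F_\theta-AY}\mid D,x\bigr),\ \N(0,a_x^\top Aa_x)\Bigr)\to0\quad\text{in probability}.
\end{equation}
The variances are bounded by $C_M$. By the continuity theorems and a subsequence argument, it suffices that the moment generating functions, or the characteristic functions, differ by $o_P(1)$ at each $w\in\R$.

Consider first $Q=\Pi_\beta$, and put $b(Y)=\bar F(Y)-AY$. The posterior is an exponential family with natural parameter $\beta Y$, so
\[
\log\int e^{w\ip{a_x}{F_\theta-AY}}d\Pi_\beta=\frac{w^2}{2\beta}a_x^\top Aa_x+\int_0^w\ip{a_x}{b(Y+sa_x/\beta)}\,ds .
\]
Given $(X,x)$, the density of $Y+sa_x/\beta$ relative to $Y$ has second moment $\exp(s^2a_x^\top Ba_x/\beta^2)\le e^{C_Ms^2}$. By Cauchy--Schwarz and \eqref{eq:frame},
\[
\E\bigl|\ip{a_x}{b(Y+sa_x/\beta)}\bigr|\le e^{C_Ms^2}\bigl(2\E|b(Y)|^2/S\bigr)^{1/2}.
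\]
This tends to zero by Lemmas \ref{lem:draw} and \ref{lem:stein}. Since $\beta\to1$, \eqref{eq:local} follows.

Now consider $Q=\overline Q_{\beta,t}$, and put $b_x=\tau^2t^{-1}\Gamma^{-1}a_x$. By \eqref{eq:jitter},
\[
\ip{b_x}Z=\ip{a_x}{F_\theta-A_tY}+\ip{\Gamma^{1/2}b_x}U+\tau^2t^{-1}\ip{a_x}{\Gamma^{-1/2}\rho}.
\]
By \eqref{eq:frame}, the last term has second moment at most $C\Delta/(t^2S)\le C\sqrt\delta/t^2$. Given $(D,x)$, the left side is $\N(0,|b_x|^2)$, and the second term on the right is $\N(0,b_x^\top\Gamma b_x)$ and independent of the first. Let $\varphi$ be the conditional characteristic function of the first term. Then
\[
\E\Bigl|e^{-w^2|b_x|^2/2}-\varphi(w)e^{-w^2b_x^\top\Gamma b_x/2}\Bigr|\le C|w|\delta^{1/4}/t .
\]
Since $|b_x|^2\le C_M/t^2$, it follows that
\[
\E\Bigl|\varphi(w)-e^{-w^2b_x^\top(I-\Gamma)b_x/2}\Bigr|\le C|w|\,e^{C_Mw^2/t^2}\delta^{1/4}/t\to0,
\]
where we used $t^2\log(1/\delta)\to\infty$. By \eqref{eq:At},
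\[
b_x^\top(I-\Gamma)b_x=a_x^\top(\tau^2A_t+t^2A_t^2)a_x=a_x^\top Aa_x+O(C_Mt^2),
\]
and with \eqref{eq:frame} also $\E\ip{a_x}{(A-A_t)Y}^2\le Ct^4$. As $t\to0$, \eqref{eq:local} follows in this case too.

\emph{Step 2: function values.} Put $\eta=2^{-M\alpha/2}$. By \eqref{eq:high} and Markov's inequality, the expected fraction of design points at which $f_\theta$ differs from its least squares fit in $V_{J+M}$ by more than $\eta\varepsilon_n$ is at most $C\eta^2+o(1)$.

For fixed $\theta$, the sets $\{x:|f_\theta(x)-u(x)|>\eta\varepsilon_n\}$, $u\in V_{J+M}$, form a class of VC dimension $O(m)$, and $m\log n=o(n)$. Let $\mathcal E$ be the event that the empirical and Lebesgue measures of some set in this class differ by more than $\eta$. Under $P^\circ$ the parameter is independent of $X$, so the Vapnik--Chervonenkis inequality gives $P^\circ(\mathcal E)\le e^{-c\eta^2n}$ for large $n$. By \eqref{eq:basic} and \eqref{eq:change}, $P(\mathcal E)\to0$. Hence
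\begin{equation}\label{eq:smooth}
\limsup\PP\bigl(|f_\theta(x)/\varepsilon_n-\ip{a_x}{F_\theta}|>\eta\bigr)\le C\eta .
\end{equation}

Splitting Lemma \ref{lem:oracle}(ii) into a squared conditional mean and a conditional variance given $D$, we also have
\[
\E\,1_{\mathcal G}\Bigl[\bigl(\widehat f(x)/\varepsilon_n-\ip{a_x}{AY}\bigr)^2+\bigl(\sqrt{v(x)}/\varepsilon_n-(a_x^\top Aa_x)^{1/2}\bigr)^2\Bigr]\le C\eta^4+o(1).
\]
Together with \eqref{eq:local} and \eqref{eq:smooth}, this yields
\[
\limsup\E\,d_{BL}\Bigl(\mathrm{Law}\bigl(\{f_\theta(x)-\widehat f(x)\}/\varepsilon_n\mid D,x\bigr),\ \N(0,v(x)/\varepsilon_n^2)\Bigr)\le C\eta .
\]
The left side does not depend on $M$, so it is zero. With probability tending to one, $v(x)/\varepsilon_n^2\ge c$, and then the normal law has a bounded density. The convergence therefore holds in Kolmogorov distance, which proves \eqref{eq:bvm}.

\emph{Step 3: coverage.} Let $z=\Phi^{-1}((1+\ell)/2)$. By \eqref{eq:bvm}, the endpoints of $\mathrm{CI}_Q(x)$ are $\widehat f(x)+(\pm z+o_P(1))\sqrt{v(x)}$. The variable $\zeta(x)=\{f_0(x)-\widehat f(x)\}/\sqrt{v(x)}$ is standard normal given $(D,x)$. So the integral in \eqref{eq:cover} differs by $o_P(1)$ from $\int1\{|\zeta(x)|\le z\}dx$, whose conditional mean given $D$ is $\ell$.

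The maximal correlation of a normal pair is its absolute correlation. The variance of the last integral is thus at most $\E|\varrho(x,x')|$, where $x'$ is an independent copy of $x$ and $\varrho$ is the oracle posterior correlation. Let $s_x$ be the conditional standard deviation of $f_0(x)/\varepsilon_n-\ip{a_x}{F_0}$. On $\mathcal G$, Lemma \ref{lem:oracle}(iii) gives
\[
|\varrho(x,x')|\le C\bigl(|a_x^\top Aa_{x'}|+s_x+s_{x'}+s_xs_{x'}\bigr).
\]
By \eqref{eq:frame}, $\E(a_x^\top Aa_{x'})^2\le4\E\tr(A^2)/S^2\le C/S$. By Lemma \ref{lem:oracle}(ii), $\E1_{\mathcal G}s_x^2\le C4^{-M\alpha}+o(1)$. Letting $M\to\infty$ shows that $\E|\varrho(x,x')|\to0$, which proves \eqref{eq:cover}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:single}]
Write $\widehat q=\widehat q_{1,0}$. The average of $\KL(q_\gamma\|\pi)$ over $\gamma$ exceeds $\KL(\widehat q\|\pi)$ by the entropy of $\gamma$. Comparison with independent Bernoulli$(1/T)$ variables bounds this entropy by $\E_{\widehat q}\|\theta\|_0\log T+2$. By Lemma \ref{lem:regret}(ii), its expectation is $O(S/L)=o(S)$. The randomized rule $q_\gamma$ therefore has $\Delta\le C\delta S$ and $\kappa\le CS$.

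We show that a second draw from $q_\gamma$ costs almost nothing to describe. Define a prior $\varpi$ on pairs $(\theta,\theta')$ as follows. Draw $\theta$ from the prior $\pi'$ in \eqref{eq:slack}. If $\theta_i=0$, set $\theta_i'=0$. Otherwise draw $\theta'_i$ independently from $\sum_{k\in\mathbb Z}w_k\N(\theta_i,4^k\sigma_0^2)$, where $w_k\propto(1+k^2)^{-1}$.

For $i\in\gamma$ put $\KL_i=\KL(\N(\mu_i,\sigma_i^2)\|\N(0,\sigma_0^2))$ and $k_i=\lceil\log_2(\sigma_i/\sigma_0)\rceil$. Then $|k_i|\le C(1+\KL_i)$. Keeping only the term $k_i$ of the mixture, the expected conditional KL divergence for $\theta_i'$ is at most
\[
C+2\log(1+\KL_i)\le C+2\log n+2\KL_i/n .
\]
Since $\Lambda/\log n\to\infty$, the chain rule and \eqref{eq:slack} give
\[
\E\,\KL(q_\gamma\otimes q_\gamma\|\varpi)\le\E\,\KL(q_\gamma\|\pi)+C .
\]

Let $\bar F_\gamma=\int F_\theta\,dq_\gamma$ and $\mathcal V=\int|F_\theta-\bar F_\gamma|^2dq_\gamma$. Replacing $F_\theta$ by $(F_\theta+F_{\theta'})/2$ lowers the expected squared distance to $Y$ by $\mathcal V/2$. The regret of the pair, under the prior $\varpi$, is thus at most $\Delta+C-\E\mathcal V/4$. It is nonnegative by \eqref{eq:basic}, so $\E\mathcal V\le C\delta S$. This is the first claim.

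Given $D$, the architecture $\gamma$ is independent of $f_0$. By \eqref{eq:low},
\[
\E|\bar F_\gamma-F_0|^2=nR_n+\E|F_\theta-AY|^2-\E\mathcal V\ge2nR_n-C4^{-M\alpha}S-C_M\sqrt\delta\,S .
\]
Letting $n\to\infty$, then $\delta\to0$, and then $M\to\infty$ proves the second claim.

For coverage, pass to a sequence with $\delta\to0$ as in the preceding proof. Then $\E|F_\theta-F_{\theta'}|^2=2\E\mathcal V=o(S)$. For each $\eta>0$, the set $\{x:|f_\theta(x)-f_{\theta'}(x)|>\eta\varepsilon_n\}$ therefore has empirical measure $o_P(1)$. The pair has regret $o(n)$. Hoeffding's inequality under the corresponding $P^\circ$, together with \eqref{eq:change}, shows that the Lebesgue measure of this set is also $o_P(1)$.

Two independent draws differ at $x$ by at least the length of $\mathrm{CI}_{q_\gamma}(x)$ with conditional probability at least $(1-\ell)^2/4$. For uniform $x$, this length is therefore $o_P(\varepsilon_n)$, and it remains so after a constant inflation. Given $(D,\gamma,x)$, the value $f_0(x)$ is normal, with variance at least $c\,\varepsilon_n^2$ on $\mathcal G$. The probability that the interval contains $f_0(x)$ tends to zero, and Markov's inequality completes the proof.
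\end{proof}

\end{document}
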